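# EXACT MINIMAX ERROR FOR PRIVATE KERNEL MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact calibration of random Fourier features asymptotically halves the Gaussian noise variance needed to release a private kernel mean. This leaves open whether another representation, another noise law, or a data-dependent algorithm can do better. We determine the optimal query error over all differentially private mechanisms, including its leading constant. For every Gaussian scale mixture and the usual range of fixed privacy targets, the halved variance is minimax as the dimension $p$ and sample size $n$ grow. On spheres, we obtain the exact constant for every dot-product kernel. We also identify where Gaussian optimality ends. Put $\Lambda=\min\{\log(1/\delta),\,p\log p\}$. Under a logarithmic moment condition on the bandwidths, the optimal mean squared error on $\mathbb R^p$ is $(4+o(1))\Lambda/(\varepsilon n)^2$ whenever $\Lambda\to\infty$ and $\Lambda\le2\log n$. The upper bound holds for every $n$ and includes pure privacy.

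## 1 INTRODUCTION

A private kernel mean lets an analyst estimate the average similarity between any query point and a protected dataset. Anonymous (2027) found the exact privacy profile of a public Fourier map released with a Gaussian-perturbed feature mean. On the full space, the required variance tends to half of the uniform-sensitivity variance $\sigma_G^2$. That paper also shows that no nonresonant frequency design needs less noise. Its comparison is limited to Fourier features, data-independent maps, and isotropic Gaussian noise.

We remove these restrictions and ask for the least error of any private release. There is reason to expect a large improvement. The worst neighboring pairs for Gaussian calibration are far apart, and on widely separated points a kernel mean is essentially a histogram. At $\varepsilon=1$ and $\delta=10^{-6}$, Laplace noise releases a histogram with variance $8/n^2$, whereas $\sigma_G^2/2\approx35.7/n^2$.

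We prove that no such improvement survives in high dimension. The value $\sigma_G^2/2$ is asymptotically minimax over all mechanisms, including biased and non-additive ones (Theorem 1). The reason is structural. After slight smoothing, the error of any mechanism is nearly Gaussian along typical lines in the direction of a record replacement. The same argument gives the optimal constant and noise covariance for dot-product kernels on spheres (Theorem 2).

A different argument handles vanishing $\delta$. Gaussian noise remains optimal down to $\delta=\max\{p^{-p},n^{-2}\}$. Beyond $\delta=p^{-p}$, stronger privacy has no further cost to first order. A Gaussian process with rare added spikes is purely private on all of $\mathbb R^p$ and has error $(4+o(1))\,p\log p/(\varepsilon n)^2$. Both the logarithm and the constant are necessary for large $n$ (Theorem 3).

**Relation to prior work.** Hall et al. (2013) introduced the Gaussian process mechanism, which supplies our upper bound at fixed $\delta$ on $\mathbb R^p$. The closest lower bound is due to Wei et al. (2026), following Dong et al. (2021). They prove asymptotic Gaussian optimality among additive mechanisms that hide every shift in a Euclidean ball, by reducing to spherically symmetric noise. That reduction is unavailable for nonlinear kernels, whose replacement vectors form a thin subset of the feature space. For general linear queries, Gaussian noise is known to be optimal up to constant or logarithmic factors (Nikolov et al., 2013; Edmonds et al., 2020; Nikolov & Tang, 2024). Steinke & Ullman (2016) describe the passage from approximate to pure privacy for one-way marginals, up to constants.

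For purely private Gaussian kernel queries, Wagner et al. (2023) obtain squared error $O(1/(\varepsilon n))$. On bounded domains they also obtain $(\log \varepsilon n)^{O(p)}/(\varepsilon n)^2$. Backurs et al. (2024) and Mahabadi et al. (2026) improve running times. These algorithms are efficient in their respective regimes, while our results concern error alone.

## 2 PRIVATE KERNEL-MEAN RELEASE

### 2.1 Kernels and domains

We consider two families. A *Gaussian scale mixture* on $\mathbb R^p$ has the form

$$k(x,y)=\mathbb E\exp(-S\|x-y\|^2/2),\qquad S\sim\nu, \tag{1}$$

where $\nu$ is a probability distribution on $(0,\infty)$. Examples are the RBF, rational-quadratic, Matérn, and Euclidean Laplacian kernels. Write $\kappa_L$ for the kernel value at distance $L$.

A *dot-product kernel* on the unit sphere $\mathbb S^{p-1}$ has the form

$$k(x,y)=\sum_{j\ge0}a_j(x\cdot y)^j,\qquad a_j\ge0,\quad\sum_{j\ge0}a_j=1. \tag{2}$$

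Let $A$ be a random integer with $\Pr(A=j)=a_j$. Restricting (1) to a sphere of radius $R$ gives (2), with $A$ conditionally Poisson of mean $SR^2$. In our theorems, $\nu$ and $(a_j)$ stay fixed as $p$ varies.

### 2.2 Mechanisms and minimax error

For a dataset $D=(x_1,\dots,x_n)$, let $f_D(q)=n^{-1}\sum_ik(x_i,q)$. A mechanism $M$ publishes a message in an arbitrary measurable space. The answer $\widehat f(q)$ is a jointly measurable function of the message and the query. Put

$$D_{e^\varepsilon}(P\|Q)=\sup_E\{P(E)-e^\varepsilon Q(E)\}.$$

The mechanism is $(\varepsilon,\delta)$-DP if $D_{e^\varepsilon}(M(D)\|M(D'))\le\delta$ whenever $D'$ is obtained from $D$ by replacing one record. We fix $\varepsilon>0$ throughout. The normalized minimax error for (1) is

$$V_{n,p}(\varepsilon,\delta)=n^2\inf_{M\ (\varepsilon,\delta)\text{-DP}}\ \sup_{D,q}\ \mathbb E\big(\widehat f(q)-f_D(q)\big)^2. \tag{3}$$

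Write $V^\circ_{n,p}$ for the same quantity for (2), with records and queries on the sphere. Both are nondecreasing in $p$, since a mechanism can be restricted to a subspace.

### 2.3 The Gaussian benchmark

Let $\Phi$ and $\varphi$ be the standard normal CDF and density. Two unit-covariance Gaussians with means at distance $t$ have divergence (Balle & Wang, 2018)

$$g_\varepsilon(t)=\Phi(t/2-\varepsilon/t)-e^\varepsilon\Phi(-t/2-\varepsilon/t).$$

Define $\tau$ by $g_\varepsilon(\tau)=\delta$. The uniform-sensitivity scale is $\sigma_G=2/(n\tau)$.

A mechanism may also draw its noise variance publicly at random. Let $h$ be the greatest convex minorant on $[0,\infty)$ of $h_0(z)=g_\varepsilon(z^{-1/2})$, with $h_0(0)=1$. Define $v=v(\varepsilon,\delta)$ by $h(v)=\delta$. This is the least expected variance that protects unit sensitivity. Appendix B.1 shows that

$$v=\tau^{-2}\quad\Longleftrightarrow\quad\delta+\frac\tau2\,\varphi\Big(\frac\tau2-\frac\varepsilon\tau\Big)\le1. \tag{4}$$

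This is the tangent condition of Wei et al. (2026). They verify it numerically for $\delta\le0.64$ at $\varepsilon=1$ and for $\delta\le0.19$ at $\varepsilon=16$.

## 3 MINIMAX ERROR AND SHARP LIMITS

### 3.1 The full input space

**Theorem 1 (Exact minimax constant).** *For every Gaussian scale mixture and every fixed $0<\delta<1$, we have $V_{n,p}(\varepsilon,\delta)\le2v$ for all $n,p$, and*

$$\lim_{\min\{n,p\}\to\infty}V_{n,p}(\varepsilon,\delta)=2v.$$

*Under condition (4), the minimax mean squared error is therefore $(1+o(1))\,\sigma_G^2/2$.*

No relation between $n$ and $p$ is required. With $r$ independent frequencies, the release of Anonymous (2027) has approximation error at most $1/r$ and noise variance $(1+o(1))\sigma_G^2/2$ as $r\to\infty$. Under (4), it is thus asymptotically minimax when $r/n^2\to\infty$.

### 3.2 Optimal covariance on spheres

Theorem 1 follows from a result for bounded inputs. For a dot-product kernel, define

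$$\Gamma_k=\max_\pi\ \sum_{j\ge1}a_j\sqrt{2\Big(1-\int t^j\,\pi(dt)\Big)}, \tag{5}$$

where $\pi$ ranges over probability distributions on $[-1,1]$. The maximizer is a least favorable law for the inner product between the removed and inserted records. Formula (5) parallels the dual description of optimal Gaussian covariances in Nikolov & Tang (2024).

**Theorem 2 (Exact constant on spheres).** *For every dot-product kernel and every fixed $0<\delta<1$, we have $V^\circ_{n,p}(\varepsilon,\delta)\le\Gamma_k^2v$ for all $n,p$, and*

$$\lim_{\min\{n,p\}\to\infty}V^\circ_{n,p}(\varepsilon,\delta)=\Gamma_k^2\,v.$$

*The upper bound is approached by adding Gaussian noise to the moment tensors, with one variance for each degree. A public random multiplier is needed only when (4) fails.*

For $k=(x\cdot y)^j$ with $j\ge1$, the constant $\Gamma_k^2$ is $4$ for odd $j$ and $2$ for even $j$. For a scale mixture on a sphere of radius $R$, Cauchy–Schwarz gives

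$$\Gamma_k^2\le(1-\kappa_{\sqrt2R})\cdot2(1-\kappa_{2R}).$$

The factor $2(1-\kappa_{2R})$ is the limiting isotropic constant of Anonymous (2027, Corollary 3). Isotropic noise is therefore suboptimal on every sphere, by a factor that diverges as $R\to0$.

For the lower bound, we study the score of the smoothed error, meaning the negative gradient of its log density. Cubic forms are small in typical replacement directions. The score is consequently almost affine along these directions, and a density on a line with affine score is Gaussian. The choice of line then acts like the public map in Anonymous (2027), so the divergence is an average of nearly Gaussian profiles. Appendix B proves Theorems 1 and 2.

### 3.3 From approximate to pure privacy

As $\delta\to0$, the normalized Gaussian error $2\tau^{-2}$ grows like $4\log(1/\delta)/\varepsilon^2$. The next theorem determines how long this growth is necessary. We use the convention $\log(1/0)=\infty$.

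**Theorem 3 (Sharp law across $\delta$).** *Fix a Gaussian scale mixture with $\mathbb E\log^2S<\infty$. Let $n$, $p$, and $\delta\ge0$ vary so that $n\to\infty$ and*

$$\Lambda:=\min\{\log(1/\delta),\ p\log p\}\to\infty.$$

*Then*

$$(4-o(1))\,\frac{\min\{\Lambda,\,2\log n\}}{\varepsilon^2}\ \le\ V_{n,p}(\varepsilon,\delta)\ \le\ (4+o(1))\,\frac{\Lambda}{\varepsilon^2}. \tag{6}$$

*The upper bound holds uniformly over $n\ge1$ and is achieved by unbiased mechanisms. The lower bound needs no moment condition.*

All the scale mixtures named in Section 2.1 satisfy the moment condition. The two bounds agree whenever $\delta\ge n^{-2}$, which includes the common choice $\delta=n^{-1.1}$. They also agree whenever $n\ge p^{p/2}$. In that range, the minimax error under pure privacy is

$$(4+o(1))\,\frac{p\log p}{\varepsilon^2n^2}.$$

For the lower bound, privacy limits the oscillation of the score over a large set of inputs to about $\varepsilon$. A transport argument shows that normalized error $V$ forces an oscillation of about $2\sqrt{p\log p/V}$ or more (Appendix C). The upper bound rests on a scalar fact.

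**Lemma 4 (A rare spike bounds the score).** *Let $0<\theta<1$. Let $\zeta$ be standard Laplace with probability $\theta$ and zero otherwise. If $G\sim N(0,1)$ is independent of $\zeta$, then the log density of $G+\zeta$ is Lipschitz with constant $4+\sqrt{2\log(1/\theta)}$.*

This is a form of the bounded shrinkage property of Johnstone & Silverman (2004). We attach an independent spike to each vector in a multiscale dictionary, with all vectors sharing one Gaussian process. Spike probabilities near $p^{-p/2}$ add negligible variance, even on an unbounded domain. Appendix D gives the construction.

### 3.4 Protected labels

Theorems 1 and 3 hold unchanged for the labeled kernel $k(x,x')\mathbf 1\{c=c'\}$ with any finite label set. The lower bounds follow by using a single label. The Gaussian upper bound uses only unit-norm features with nonnegative inner products. For pure privacy, use an independent copy of the noise in Appendix D for each class. Removing a record and inserting a record each cost $\varepsilon/2$.

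## 4 DISCUSSION

On the full space, the factor of one half obtained by exact calibration is the whole available gain in high dimension. Further gains require a restricted domain, a different loss, or a value of $\delta$ that is small relative to the dimension or sample size.

Our constants are asymptotic, and the compactness step behind Theorems 1 and 2 gives no convergence rate. Equation (6) leaves a gap when both $\log(1/\delta)$ and $p\log p$ exceed $2\log n$. The pure mechanism uses infinitely many random variables, and we make no claim about running time. Exact constants for boxes and balls remain open.

## AI USE STATEMENT

An AI system developed the proofs and wrote this manuscript.

## REFERENCES

Anonymous. Exact privacy calibration for random-feature kernel means. Under review at *ICLR*, 2027.

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

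A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, and J. Tarnawski. Efficiently computing similarities to private datasets. In *ICLR*, 2024.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In *ICML*, 2018.

A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, 2012.

J. Błasiok, M. Bun, A. Nikolov, and T. Steinke. Towards instance-optimal private query release. In *SODA*, 2019.

J. Dong, W. J. Su, and L. Zhang. A central limit theorem for differentially private query answering. In *NeurIPS*, 2021.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

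R. Hall, A. Rinaldo, and L. Wasserman. Differential privacy for functions and functional data. *JMLR*, 14, 2013.

I. M. Johnstone and B. W. Silverman. Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. *Annals of Statistics*, 32(4), 2004.

H. Knothe. Contributions to the theory of convex bodies. *Michigan Mathematical Journal*, 4, 1957.

S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. In *ITCS*, 2024.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

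T. Wagner, Y. Naamad, and N. Mishra. Fast private kernel density estimation via locality sensitive quantization. In *ICML*, 2023.

Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. In *ICML*, 2026. arXiv:2606.08681.

## A FROM ARBITRARY MECHANISMS TO ADDITIVE NOISE

Both lower bounds begin with the same reduction. We project the answers onto spherical harmonics, average over datasets, and smooth the resulting error vector.

### A.1 Harmonic features

Let $p\ge3$, and integrate over the sphere with its uniform probability measure. Let $d_\ell\le p^\ell$ be the dimension of the spherical harmonics of degree $\ell$, and let $\Pi_\ell$ project onto them. Let $P_\ell$ be the Gegenbauer polynomial normalized by $P_\ell(1)=1$. We use these standard facts (Atkinson & Han, 2012, Chapter 2).

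- Summing over an orthonormal basis of degree $\ell$ gives $\sum_ee(x)e(y)=d_\ell P_\ell(x\cdot y)$. In particular, $|P_\ell|\le1$.
- If $e$ has degree $\ell$ and $y$ is uniform subject to $x\cdot y=t$, then $\mathbb Ee(y)=P_\ell(t)e(x)$.
- The polynomials satisfy

$$tP_\ell(t)=\frac{\ell+p-2}{2\ell+p-2}P_{\ell+1}(t)+\frac{\ell}{2\ell+p-2}P_{\ell-1}(t). \tag{7}$$

For a function $F$ on $[-1,1]$, write $\int F$ for $\int F(x\cdot y)\,dy$. The coefficient of $P_\ell$ in $F$ is

$$[F]_\ell=d_\ell\int FP_\ell=\sum_e\iint F(x\cdot y)e(x)e(y)\,dx\,dy. \tag{8}$$

Thus $|[F]_\ell|\le d_\ell\int|F|$. If a centered random field $X$ has covariance $F(x\cdot y)$, then $[F]_\ell=\mathbb E\|\Pi_\ell X\|^2$. Products of the $P_\ell$ are positive semidefinite kernels, so their coefficients are nonnegative.

Equation (7) defines a random walk $W_T$ on the nonnegative integers, started at zero, such that $t^T=\mathbb EP_{W_T}(t)$. Each of its first $T$ steps goes down with conditional probability at most $T/p$. Hence

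$$k(x,y)=\sum_\ell w_\ell P_\ell(x\cdot y),\qquad w_\ell=\Pr(W_A=\ell).$$

Since $\Pr(W_T\ne T)\le T^2/p$, a fixed kernel satisfies, for each fixed $\ell$,

$$w_\ell\to a_\ell,\qquad\sup_t|P_\ell(t)-t^\ell|\to0\qquad(p\to\infty). \tag{9}$$

Let $\mathcal L$ be a finite set of positive degrees with $w_\ell>0$. List orthonormal harmonics of these degrees as $e_1,\dots,e_m$, in nondecreasing order of degree. Put $c_i=w_\ell/d_\ell$ when $e_i$ has degree $\ell$, and define

$$\phi(x)=(\sqrt{c_i}\,e_i(x))_{i\le m},\qquad\|z\|_c^2=\sum_ic_iz_i^2=\int\langle z,\phi(x)\rangle^2dx.$$

Then $\|\phi(x)\|^2=\sum_ic_i=\sum_{\ell\in\mathcal L}w_\ell=:w\le1$. We write $z^{(\ell)}$ for the block of $z$ of degree $\ell$.

### A.2 Averaging over datasets

The next lemma is a quantitative version of the reduction to oblivious mechanisms (Bhaskara et al., 2012; Edmonds et al., 2020).

**Lemma 5 (Additive reduction).** *Suppose $V^\circ_{n,p}(\varepsilon,\delta)<V$. Let $x_1,\dots,x_N$ be points on the sphere, and let $N/n\le\gamma\le1/4$. There is a bounded random vector $Z\in\mathbb R^m$ with $\mathbb E\|Z\|_c^2\le V$ such that, for all $i,j$,*

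$$D_{e^{\varepsilon+4\gamma}}\big(Z+\phi(x_i)-\phi(x_j)\,\big\|\,Z\big)\le\delta+2e^{-\gamma^2n/(3N)}.$$

*Proof.* Take a mechanism with normalized error at most $V$, and clip its answers to $[-1,1]$. Form the vector $U$ with coordinates $nc_i^{-1/2}\int\widehat fe_i$. The same operation applied to $f_D$ gives $\sum_{x\in D}\phi(x)$. Bessel's inequality yields $\mathbb E\|U-\sum_{x\in D}\phi(x)\|_c^2\le V$.

For a count vector $b$ with total $n$, let $U_b$ be the output on a uniformly shuffled dataset with $b_i$ copies of $x_i$. Put $Z_b=U_b-\sum_ib_i\phi(x_i)$. Let $Z=Z_b$, where $b$ is drawn from the uniform multinomial law $Q$.

Fix $i\ne j$, and put $u=\phi(x_i)-\phi(x_j)$. When $b_i\ge1$, obtain $b'$ by moving one count from $i$ to $j$. The two shuffled datasets can be coupled to be neighbors. Also $Z_b+u=U_b-\sum_lb'_l\phi(x_l)$. Privacy therefore gives

$$\Pr(Z_b+u\in E)\le e^\varepsilon\Pr(Z_{b'}\in E)+\delta.$$

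By Chernoff's inequality, $b_i\ge(1-\gamma)n/N$ and $b_j\le(1+\gamma)n/N$ except with probability $2e^{-\gamma^2n/(3N)}$. For such $b$,

$$\frac{Q(b)}{Q(b')}=\frac{b_j+1}{b_i}\le\frac{1+2\gamma}{1-\gamma}\le e^{4\gamma}.$$

The map $b\mapsto b'$ is injective, so summing over these $b$ proves the claim. □

### A.3 Smoothing and scores

Let $B_\beta$ be a Brownian motion in $\mathbb R^m$, independent of a bounded vector $Z$. Let $\mu_\beta$ be the density of $Y_\beta=Z+B_\beta$, and put $s_\beta=-\nabla\log\mu_\beta$. By post-processing, increasing $\beta$ cannot increase the divergence caused by a shift. Differentiating the convolution gives, for $\beta'>\beta$,

$$s_\beta(Y_\beta)=\beta^{-1}\mathbb E[B_\beta\mid Y_\beta],\qquad s_{\beta'}(Y_{\beta'})=\mathbb E[s_\beta(Y_\beta)\mid Y_{\beta'}]. \tag{10}$$

In particular, $\mathbb E\|s_\beta(Y_\beta)\|_c^2\le1/\beta$. Because $Z$ is bounded, $s_\beta(y)-y/\beta$ and its derivatives of every order are bounded. This justifies the differentiations and integrations by parts below.

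The function $\log\mu_\beta(y)+\|y\|^2/(2\beta)$ is a log-Laplace transform and is therefore convex. It follows that

$$\log\frac{\mu_\beta(y-u)}{\mu_\beta(y)}\ge\langle s_\beta(y),u\rangle-\frac{\|u\|^2}{2\beta}. \tag{11}$$

## B THE EXACT CONSTANT AT FIXED PRIVACY

We first construct the Gaussian mechanisms. We then prove a stability lemma on the line and a bound for cubic forms, and combine them to compare arbitrary noise with Gaussian noise.

### B.1 The convex profile and the upper bounds

Since $g_\varepsilon'(t)=\varphi(t/2-\varepsilon/t)$,

$$h_0'(z)=-\tfrac12z^{-3/2}\varphi\Big(\frac1{2\sqrt z}-\varepsilon\sqrt z\Big),\qquad(\log|h_0'|)'(z)=\frac{1-12z-4\varepsilon^2z^2}{8z^2}.$$

Thus $h_0$ decreases from one to zero and is first strictly concave, then strictly convex. The tangent intercept $h_0(z)-zh_0'(z)$ rises from one and then falls to zero. It returns to one at a unique $z_*>0$.

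The minorant $h$ is the chord on $[0,z_*]$ and equals $h_0$ afterwards. It is continuous and strictly decreasing. Evaluating the intercept at $z=\tau^{-2}$ gives (4).

A sum in a separable Hilbert space with sensitivity at most $\Delta$ can now be released with expected coordinate variance $v\Delta^2$. If $v\ge z_*$, add independent Gaussian noise of that variance to each coordinate. Otherwise, publicly choose variance $z_*\Delta^2$ with probability $v/z_*$, and choose zero variance with the remaining probability. In both cases the divergence is at most $h(v)=\delta$. Inner products with a fixed vector are computed as almost surely convergent series.

For (1), the feature vectors have unit norm and nonnegative inner products. Hence $\Delta^2\le2$ and $V_{n,p}\le2v$.

For (2), choose $b_j\in[\eta,2]$ and release the sum of the vectors $(\sqrt{a_j/b_j}\,x^{\otimes j})_{j\ge1}$. Answer a query by pairing with $(\sqrt{a_jb_j}\,q^{\otimes j})_{j\ge1}$, dividing by $n$, and adding $a_0$. The normalized error is

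$$v\Big(\sum_{j\ge1}a_jb_j\Big)\max_t\sum_{j\ge1}\frac{2a_j(1-t^j)}{b_j}\ \le\ v\Big(\max_\pi F(b,\pi)\Big)^2,$$

where

$$F(b,\pi)=\frac12\sum_{j\ge1}a_j\Big(b_j+\frac{2(1-\int t^jd\pi)}{b_j}\Big).$$

The function $F$ is continuous, convex in $b$, and affine in $\pi$. Both domains are convex and compact, in the product and weak topologies respectively. Sion's (1958) minimax theorem gives $\min_b\max_\pi F=\max_\pi\min_bF\le\Gamma_k+\eta$. Letting $\eta\to0$ proves $V^\circ_{n,p}\le\Gamma_k^2v$.

### B.2 Densities with an almost affine score

For a density $\rho$ on $\mathbb R$, put

$$\mathcal D(\rho)=\int[\rho(t-1)-e^\varepsilon\rho(t)]_+dt,\qquad\mathcal M(\rho)=\int t^2\rho(t)\,dt.$$

**Lemma 6 (Stability on a line).** *For all $\beta,\eta>0$, there is $C_0<\infty$ with the following property. If $\rho$ is the convolution of a probability measure with $N(0,\beta)$, $\mathcal M(\rho)<\infty$, and $f\in C^2(\mathbb R)$, then*

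$$\mathcal D(\rho)\ge h(\mathcal M(\rho))-\eta-C_0\int\big[(f+\rho'/\rho)^2+(f'')^2\big]\rho.$$

*Proof.* Suppose that $(\rho_j,f_j)$ violates the inequality with $C_0=j$, for every $j\ge1$. Since $\mathcal D\ge0$ and $h\le1$, the integral is at most $1/j$ and $h(\mathcal M(\rho_j))>\eta$. The second moments are therefore bounded.

Pass to a subsequence along which the mixing measures converge weakly. Then $\rho_j\to\rho$ and $\rho_j'\to\rho'$ locally uniformly, where $\rho$ is a smooth positive density. Scheffé's lemma gives $\mathcal D(\rho_j)\to\mathcal D(\rho)$. Fatou's lemma gives $\mathcal M(\rho)\le\liminf\mathcal M(\rho_j)$.

On each compact interval, the densities $\rho_j$ are eventually bounded away from zero. Hence $f_j\to-\rho'/\rho$ and $f_j''\to0$ in $L^2_{\rm loc}$. The second distributional derivative of $\rho'/\rho$ vanishes, so $\rho$ is Gaussian with some variance $z\le\mathcal M(\rho)$. Then

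$$\mathcal D(\rho)=h_0(z)\ge h(\mathcal M(\rho))\ge\limsup h(\mathcal M(\rho_j)).$$

This contradicts $\mathcal D(\rho_j)<h(\mathcal M(\rho_j))-\eta$. □

### B.3 Cubic forms in replacement directions

For the rest of this appendix, fix the kernel and a finite set $\mathcal L$ of positive degrees with $a_\ell>0$.

**Lemma 7 (Cubic forms are small).** *Let $(x,y)$ be any random pair with uniform marginals, and put $u=\phi(x)-\phi(y)$. For all large $p$ and every symmetric tensor $T$ of order three,*

$$\mathbb E\langle T,u^{\otimes3}\rangle^2\le Cp^{-1/2}\sum_{i,j,l}c_iT_{ijl}^2.$$

*The constant $C$ depends only on the kernel and $\mathcal L$.*

*Proof.* By (7), the polynomial $p^{\ell/2}P_\ell(z/\sqrt p)$ has bounded coefficients as $p\to\infty$. Each fixed moment of $\sqrt p\,x\cdot x'$ is bounded when $x'$ is independent and uniform. Therefore $(\int|P_\ell|^3)^{1/3}=O(p^{-\ell/2})$.

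Split $T$ into its $|\mathcal L|^3$ degree blocks. By symmetry, it suffices to bound a block with degrees $\ell_1\le\ell_2\le\ell_3$. Put $X=u^{(\ell_1)}\otimes u^{(\ell_2)}\otimes u^{(\ell_3)}$, and let primes denote independent copies.

An eigenvector $z$ of $\mathbb EXX^\top$ with eigenvalue $\lambda>0$ satisfies $\lambda\langle z,X\rangle=\mathbb E_{X'}\langle z,X'\rangle\langle X',X\rangle$. Maximizing the absolute value over the support of $X$ gives

$$\lambda\le\sup_X\mathbb E_{X'}|\langle X,X'\rangle|.$$

For fixed $u$, each $\langle u^{(\ell)},u'^{(\ell)}\rangle$ is a sum of four terms $\pm w_\ell P_\ell$. Each term is evaluated at the inner product of a fixed point and a uniform point. Hölder's inequality yields

$$\lambda=O\big(p^{-(\ell_1+\ell_2+\ell_3)/2}\big)=O\big(p^{-\ell_1-1/2}\big).$$

By (9), every coordinate of degree $\ell_1$ has $c_i\ge a_{\ell_1}p^{-\ell_1}/2$ for large $p$. This proves the bound for the block. Cauchy–Schwarz combines the blocks. □

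For histogram features, diagonal tensors show that the factor $p^{-1/2}$ has no analogue. This is the step that separates kernels from histograms.

### B.4 Comparison with Gaussian noise

**Proposition 8 (Gaussian comparison).** *Fix $\beta,\eta>0$, and let $p$ be sufficiently large. For every bounded $Z$, there are variances $\sigma_\ell^2>0$ with $\sum_{\ell\in\mathcal L}w_\ell\sigma_\ell^2\le\mathbb E\|Z\|_c^2+2\beta$ and the following property. Whenever*

$$I(t):=\sum_{\ell\in\mathcal L}\frac{2w_\ell(1-P_\ell(t))}{\sigma_\ell^2}$$

*is positive,*

$$\sup_{x\cdot y=t}D_{e^\varepsilon}\big(Y_\beta+\phi(x)-\phi(y)\,\big\|\,Y_\beta\big)\ge h(1/I(t))-3\eta.$$

*Proof.* Let $C_0$ be the constant of Lemma 6 for $(\beta/4,\eta)$. Choose an integer $J\ge4C_0/(\beta\eta)$, and put $\Delta=\beta/J$.

*A regular approximation to the score.* We select a good noise level by pigeonholing, as in measure decomposition arguments (Eldan, 2020). By (10), for $\beta'<\beta''$,

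$$\mathbb E\|s_{\beta'}(Y_{\beta'})-s_{\beta''}(Y_{\beta''})\|_c^2=\mathbb E\|s_{\beta'}(Y_{\beta'})\|_c^2-\mathbb E\|s_{\beta''}(Y_{\beta''})\|_c^2.$$

Over the $J$ consecutive intervals of length $\Delta$ in $[\beta,2\beta]$, these quantities sum to at most $1/\beta$. Choose an interval $[\beta',\beta'']$ that contributes at most $1/(J\beta)$.

Write $Y=Y_{\beta'}$ and $s=s_{\beta'}$. With $G\sim N(0,I_m)$, define $F(y)=\mathbb Es_{\beta''}(y+\sqrt\Delta G)$. Then $F(Y)=\mathbb E[s_{\beta''}(Y_{\beta''})\mid Y]$, so

$$\mathbb E\|F(Y)-s(Y)\|_c^2\le1/(J\beta). \tag{12}$$

The field $F$ is a gradient, so the tensor $T_{ijl}=\partial_j\partial_lF_i$ is symmetric. Gaussian integration by parts gives

$$T_{ijl}(y)=\Delta^{-1}\mathbb E\big[s_{\beta'',i}(y+\sqrt\Delta G)(G_jG_l-\mathbf 1\{j=l\})\big].$$

The variables $G_jG_l$ for $j<l$ and $(G_j^2-1)/\sqrt2$ are orthonormal. Bessel's inequality gives

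$$\mathbb E\sum_{i,j,l}c_iT_{ijl}(Y)^2\le2/(\Delta^2\beta). \tag{13}$$

*Conditioning on a line.* Set $\sigma_\ell^2=\mathbb E\|Y^{(\ell)}\|^2/d_\ell$. Then $\sum_\ell w_\ell\sigma_\ell^2=\mathbb E\|Y\|_c^2\le\mathbb E\|Z\|_c^2+2\beta$. Let $\Sigma$ act as multiplication by $\sigma_\ell^2$ on block $\ell$.

Independently of $Y$, draw a uniform pair with $x\cdot y=t$, and put $u=\phi(x)-\phi(y)$. By Appendix A.1, $\|u^{(\ell)}\|^2=2w_\ell(1-P_\ell(t))$. The matrix $\mathbb Euu^\top$ is diagonal, with entries $2(1-P_\ell(t))c_i\le4c_i$ on block $\ell$. Define

$$\theta=\frac{\langle Y,\Sigma^{-1}u\rangle}{I(t)},\qquad Y^\perp=Y-\theta u.$$

The preceding identities give $\langle u,\Sigma^{-1}u\rangle=I(t)$ and $\mathbb E\theta^2=1/I(t)$.

Given $(u,Y^\perp)$, the variable $\theta$ has density $\rho(\theta)\propto\mu_{\beta'}(Y^\perp+\theta u)$. This is a mixture of Gaussians with common variance $\beta'/\|u\|^2\ge\beta/4$. Adding $u$ to $Y$ leaves $Y^\perp$ unchanged and increases $\theta$ by one. Integrating along each line gives

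$$\mathbb E_uD_{e^\varepsilon}(Y+u\|Y)=\mathbb E\mathcal D(\rho).$$

Apply Lemma 6 with $f(\theta)=\langle F(Y^\perp+\theta u),u\rangle$. Here $f+\rho'/\rho=\langle F-s,u\rangle$ and $f''=\langle T,u^{\otimes3}\rangle$. Equations (12) and (13) and Lemma 7 yield

$$\mathbb E\mathcal D(\rho)\ge\mathbb Eh(\mathcal M(\rho))-\eta-C_0\Big(\frac4{J\beta}+\frac{2C}{\sqrt p\,\Delta^2\beta}\Big).$$

The last term is at most $2\eta$ for large $p$, uniformly in $Z$ and $t$. Jensen's inequality gives $\mathbb Eh(\mathcal M(\rho))\ge h(\mathbb E\theta^2)=h(1/I(t))$. Replacing $Y$ by $Y_\beta$ can only increase the divergence. □

### B.5 Completing Theorems 1 and 2

Take $V>\liminf V^\circ_{n,p}$, $\beta>0$, and $0<\eta<(1-\delta)/4$. Fix $p$ large enough for Proposition 8. By monotonicity in the dimension, $V^\circ_{n,p}<V$ for arbitrarily large $n$.

Choose finitely many points whose features form a $\zeta$-net of $\phi(\mathbb S^{p-1})$, and apply Lemma 5. Changing a shift of $Y_\beta$ by a vector of length at most $2\zeta$ changes its law by at most $\zeta/\sqrt\beta$ in total variation. Also $D_{e^\varepsilon}\le D_{e^{\varepsilon+4\gamma}}+e^\varepsilon(e^{4\gamma}-1)$. Taking $\zeta$ and $\gamma$ small and then $n$ large gives

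$$D_{e^\varepsilon}\big(Y_\beta+\phi(x)-\phi(y)\,\big\|\,Y_\beta\big)\le\delta+\eta\qquad\text{for all }x,y.$$

Proposition 8 implies $I(t)\le1/v(\varepsilon,\delta+4\eta)$ for every $t$. For any $\pi$, Cauchy–Schwarz now gives

$$\Bigg(\sum_{\ell\in\mathcal L}w_\ell\sqrt{2\Big(1-\int P_\ell\,d\pi\Big)}\Bigg)^2\le\Big(\sum_{\ell\in\mathcal L}w_\ell\sigma_\ell^2\Big)\int I\,d\pi\le\frac{V+2\beta}{v(\varepsilon,\delta+4\eta)}.$$

Let $p\to\infty$ using (9). Then let $\beta,\eta\to0$, and increase $\mathcal L$ to all positive degrees with $a_\ell>0$. We obtain $V\ge\Gamma_k^2v$, which proves Theorem 2.

For Theorem 1, restrict records and queries to a sphere of radius $R$. Taking $\pi$ to be the point mass at zero gives

$$\liminf V_{n,p}\ge2\big(1-\mathbb Ee^{-SR^2}\big)^2v.$$

Since $S>0$ almost surely, letting $R\to\infty$ completes the proof. □

## C THE LOWER BOUND FOR SMALL $\delta$

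We prove the following statement and deduce the general case from it.

**Proposition 9.** *For every Gaussian scale mixture, uniformly over $\delta\le p^{-p}$ and $n\ge p^{p/2}$,*

$$V_{n,p}(\varepsilon,\delta)\ge(4-o(1))\,\varepsilon^{-2}p\log p\qquad(p\to\infty).$$

To obtain the lower bound in (6), let $p'$ be the largest integer with $p'\log p'\le\min\{\Lambda,2\log n\}$. Then $p'\le p$, and Proposition 9 applies in dimension $p'$. Moreover, $p'\log p'\sim\min\{\Lambda,2\log n\}$.

The proof couples the error to a Gaussian field and evaluates the score where that field is large. To control this evaluation, we first show that products of harmonics put almost all their mass above the degrees of their factors.

### C.1 Choice of sphere and degrees

Fix $0<\eta<1/10$. All estimates below hold for sufficiently large $p$. Restrict the problem to the sphere with $R^2=p^{1-4\eta}$. Let $\mathcal L$ consist of the integers between

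$$\ell_-=p^{1-5\eta}\qquad\text{and}\qquad\ell_+=p^{1-3\eta}.$$

Every $w_\ell$ is positive. Since $A/R^2\to S$ in distribution, $2\ell_-\le A\le\ell_+$ with probability tending to one. Given such an $A$, the expected number of downward steps of the walk is at most $Ap^{-3\eta}$. Markov's inequality gives $w=\Pr(W_A\in\mathcal L)\to1$.

Put $m_0=\sum_{\ell\le\ell_+}d_\ell$, so that $\log m_0=O(p^{1-3\eta}\log p)$. The even moments of a spherical coordinate satisfy

$$\int t^{2j}=\prod_{i<j}\Big(1-\frac{p-1}{p+2i}\Big)\le(1+2j/p)^{-(p-1)/2}.$$

Consequently, for integers $T\ge1$,

$$\int|t|^T\le\big(1+(T-1)/p\big)^{-(p-1)/2}. \tag{14}$$

### C.2 Products of harmonics

Let $K=\sum_{i\in\mathcal L}w_iP_i$, and let $K_{<\ell}$ be the part of this sum with $i<\ell$. Define

$$\chi_j=w^{-j}\sum_{0\le\ell\le\ell_+}[K^j-K_{<\ell}^j]_\ell.$$

Each summand is nonnegative. Smallness of $\chi_j$ plays the role that nonresonance plays for Fourier frequencies in Anonymous (2027).

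**Lemma 10.** *For $2\le j\le\ell_+$, we have $\chi_j\le p^{-4j}$. For $j>\ell_+$, we have $\chi_j\le p^{-(1-9\eta)p/2}$.*

*Proof.* Let $(A_i,L_i)$, $i\le j$, be independent copies of $(A,W_A)$. Then

$$K^j-K_{<\ell}^j=\mathbb E\Big[\mathbf 1\{\text{all }L_i\in\mathcal L,\ \max_iL_i\ge\ell\}\prod_iP_{L_i}\Big].$$

We have $L_i\le A_i$, and the product has nonnegative coefficients. Its conditional expectation given the $A_i$ is $t^T$, where $T=\sum_iA_i$. Enlarging the event gives

$$[K^j-K_{<\ell}^j]_\ell\le\mathbb E\Big[\mathbf 1\{\text{all }A_i\ge\ell_-,\ \max_iA_i\ge\ell\}\,[t^T]_\ell\Big]. \tag{15}$$

Since $[t^T]_\ell=\Pr(W_T=\ell)$, summing over $\ell$ yields

$$w^j\chi_j\le\sup\{\Pr(W_T\le u):\ 0\le u\le\ell_+,\ T-u\ge(j-1)\ell_-\}.$$

Suppose $2\le j\le\ell_+$. We bound this probability in two cases.

If $T\le p^{1-2\eta}$, the event requires at least $d=\lceil(T-u)/2\rceil\ge j\ell_-/4$ downward steps. Its probability is at most

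$$\binom Td(T/p)^d\le\Big(\frac{eT^2}{dp}\Big)^d.$$

When $T\le2\ell_+$, we have $T^2/(dp)\le8p^{-\eta}$. Otherwise $d\ge T/4$, and $T^2/(dp)\le4p^{-2\eta}$. The probability is therefore at most $e^{-d}\le e^{-jp^\eta/4}$.

If $T>p^{1-2\eta}$, Equations (8) and (14) bound the probability by

$$m_0\int|t|^T\le e^{-p^{1-2\eta}/4}\le e^{-jp^\eta/4}.$$

As $w\ge1/2$, both cases give $\chi_j\le2^je^{-jp^\eta/4}\le p^{-4j}$.

For $j>\ell_+$, let $j_0$ be the largest even integer not exceeding $\ell_+$. Since $|K|\le w$,

$$\chi_j\le m_0\int|K/w|^j\le m_02^{j_0}\int K^{j_0}.$$

Equation (15) with $\ell=0$ bounds the last integral by $\sup_{T\ge j_0\ell_-}\int|t|^T$. Because $j_0\ell_-\sim p^{2-8\eta}$, Equation (14) bounds this supremum by $p^{-(1-8\eta-o(1))p/2}$. Finally, $m_02^{j_0}=e^{o(p)}$. □

### C.3 High values of a Gaussian field

For $(G_i)\sim N(0,I_m)$, put $G(x)=w^{-1/2}\sum_iG_i\phi_i(x)$. This field has unit variance and covariance $K/w$. Set

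$$\lambda^2=(1-10\eta)\,p\log p,\qquad\psi(z)=\frac{\mathbf 1\{z>\lambda\}}{\Phi(-\lambda)}=\sum_{j\ge0}\alpha_j\frac{\mathrm{He}_j(z)}{\sqrt{j!}},$$

where $\mathrm{He}_j$ are the probabilists' Hermite polynomials. We have $\alpha_0=1$ and $\lambda\le\alpha_1\le\lambda+1$. Integration by parts gives $\alpha_j=\alpha_1\mathrm{He}_{j-1}(\lambda)/\sqrt{j!}$.

The representation $\mathrm{He}_j(\lambda)=\mathbb E(\lambda+\mathrm iG_1)^j$ shows that $|\mathrm{He}_j(\lambda)|\le(\lambda+\sqrt j)^j$. Hence $|\alpha_j|\le p^j$ for $j\le p$. Also,

$$\sum_j\alpha_j^2=1/\Phi(-\lambda)=p^{(1-10\eta+o(1))p/2}.$$

Lemma 10 now gives

$$\sum_{j\ge2}\alpha_j^2\chi_j\le p^{-2}. \tag{16}$$

Let $N=\lceil p^{(1-\eta)p/2}\rceil$. There is a list $\mathcal N$ of $N$ points such that

$$\mathbb E_G\sum_e\Bigg(\frac1N\sum_{x\in\mathcal N}\psi(G(x))e(x)-\int\psi(G(x))e(x)\,dx\Bigg)^2\le p^{-2}. \tag{17}$$

Here $e$ ranges over an orthonormal basis of the harmonics of degree at most $\ell_+$, including the constant and the $e_i$. Indeed, for independent uniform points, the left side has mean at most $m_0/(N\Phi(-\lambda))\le p^{-2}$. Fix such a list.

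Put $\bar\psi=N^{-1}\sum_{x\in\mathcal N}\psi(G(x))$. The covariance of $\psi(G(x))$ is $\sum_{j\ge1}\alpha_j^2(K/w)^j$, and $[K]_0=0$. Equation (16) therefore bounds the variance of $\int\psi(G(x))dx$ by $p^{-2}$. With the constant term of (17), this gives

$$\mathbb E(\bar\psi-1)^2\le4p^{-2}. \tag{18}$$

### C.4 Accuracy forces a large score

**Lemma 11.** *Let $Z$ be bounded with $\mathbb E\|Z\|_c^2\le V$. Put $Y=Z+B_p$, let $s$ be its score evaluated at $Y$, and define $\xi(x)=\langle s,\phi(x)\rangle$. Then, uniformly in $Z$ and $V$,*

$$\mathbb E\max_{x\in\mathcal N}\xi(x)\ge\frac{w\lambda}{\sqrt{V+p}}-o(1).$$

*Proof.* We use the triangular transport of Knothe (1957), as in transport proofs of Sobolev inequalities. Let $\rho$ be the conditional density of the coordinate $Y_i$ given the earlier coordinates $Y_{<i}$. Define

$$\mathcal T(z)=\Phi^{-1}\Big(\int_{-\infty}^z\rho\Big),\qquad G_i=\mathcal T(Y_i).$$

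Then $(G_i)$ is standard Gaussian, and $G_i$ depends only on $Y_{\le i}$.

*The linear term.* Integrating out the later coordinates gives $\mathbb E[s_i\mid Y_{\le i}]=-\rho'(Y_i)/\rho(Y_i)$. In particular,

$$\mathbb E[s_i\mid Y_{<i}]=0. \tag{19}$$

The density $\rho$ is a Gaussian mixture with bounded means, so $\mathcal T$ grows at most linearly. Integration by parts and Jensen's inequality give

$$\mathbb E[G_is_i\mid Y_{<i}]=\int\mathcal T'\rho\ge\exp\int\rho\log\mathcal T'\ge\mathcal M(\rho)^{-1/2}.$$

For the last step, $\mathcal T'=\rho/\varphi(\mathcal T)$. The exponent is thus the standard Gaussian entropy minus the entropy of $\rho$, and the latter is at most $\frac12\log(2\pi e\mathcal M(\rho))$.

Two more applications of Jensen's inequality yield

$$\mathbb E\int G(x)\xi(x)\,dx=w^{-1/2}\sum_ic_i\mathbb E[G_is_i]\ge w^{-1/2}\sum_i\frac{c_i}{\sqrt{\mathbb EY_i^2}}\ge\frac w{\sqrt{V+p}}. \tag{20}$$

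*The nonlinear terms.* Put $\Psi(x)=\psi(G(x))-1-\alpha_1G(x)$. Let $\mathcal F_\ell$ be generated by the $G_i$ of degree less than $\ell$, and put $\Psi_\ell=\Psi-\mathbb E[\Psi\mid\mathcal F_\ell]$. By (19),

$$\mathbb E\int\Psi\xi=\sum_{\ell\in\mathcal L}\mathbb E\langle\Pi_\ell\Psi_\ell,\Pi_\ell\xi\rangle.$$

Resampling the Gaussian coordinates of degree at least $\ell$ produces a field whose cross-covariance with $G$ is $K_{<\ell}/w$. Hence $\mathbb E[\Psi\mid\mathcal F_\ell]$ has covariance $\sum_{j\ge2}\alpha_j^2(K_{<\ell}/w)^j$. The covariance of $\Psi_\ell$ is therefore

$$\sum_{j\ge2}\alpha_j^2w^{-j}(K^j-K_{<\ell}^j).$$

Equations (8) and (16) give $\sum_\ell\mathbb E\|\Pi_\ell\Psi_\ell\|^2\le p^{-2}$. By (10), $\mathbb E\int\xi^2\le1/p$. Cauchy–Schwarz now gives $|\mathbb E\int\Psi\xi|\le p^{-3/2}$.

*Passing to the maximum.* We have $\int\xi=0$, since $\mathcal L$ contains only positive degrees. By (17) and Cauchy–Schwarz, replacing $\int\psi(G)\xi$ by its average over $\mathcal N$ changes the expectation by at most $p^{-3/2}$. Write $\xi^*=\max_{\mathcal N}\xi$. Since $\psi\ge0$ and $\alpha_1\ge\lambda$, Equation (20) gives

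$$\mathbb E[\bar\psi\,\xi^*]\ge\mathbb E\frac1N\sum_{x\in\mathcal N}\psi(G(x))\xi(x)\ge\frac{w\lambda}{\sqrt{V+p}}-2p^{-3/2}.$$

By (10) and the Gaussian maximal inequality,

$$\mathbb E(\xi^*)^2\le p^{-2}\,\mathbb E\max_{x\in\mathcal N}\langle B_p,\phi(x)\rangle^2=O(p^{-1}\log N)=O(\log p).$$

Equation (18) then shows that $\mathbb E[(\bar\psi-1)\xi^*]\to0$. □

### C.5 Privacy bounds the score

We now prove Proposition 9. Take $V>V_{n,p}$, and apply Lemma 5 to $\mathcal N$ with $\gamma=1/p$. Since $n/N\ge p^{\eta p/2}/2$, its privacy parameters are $\varepsilon'=\varepsilon+4/p$ and $\delta'\le2p^{-p}$.

Let $\mu$ be the density of $Y=Z+B_p$. For $x,y\in\mathcal N$, put $u=\phi(x)-\phi(y)$. Equation (11) and the inequality $[z]_+\le[e^z-1]_+$ give

$$\mathbb E\big[\xi(x)-\xi(y)-\varepsilon'-2/p\big]_+\le\mathbb E\Big[\log\frac{\mu(Y-u)}{\mu(Y)}-\varepsilon'\Big]_+\le D_{e^{\varepsilon'}}(Y+u\|Y)\le\delta'.$$

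Summing over pairs yields

$$\mathbb E\big[\max_{\mathcal N}\xi-\min_{\mathcal N}\xi\big]\le\varepsilon+6/p+N^2\delta'=\varepsilon+o(1).$$

Apply Lemma 11 to $Y$ and to $-Y$, whose score field is $-\xi$. We obtain

$$\frac{2w\lambda}{\sqrt{V+p}}\le\varepsilon+o(1).$$

Thus $V\ge(4(1-10\eta)-o(1))\,\varepsilon^{-2}p\log p$. Letting $\eta\to0$ completes the proof. □

## D A PURELY PRIVATE RELEASE ON THE FULL SPACE

Since $\delta\le\Phi(\tau/2-\varepsilon/\tau)$, Appendix B.1 gives $V_{n,p}\le2\tau^{-2}\le(4+o(1))\varepsilon^{-2}\log(1/\delta)$ as $\delta\to0$. To finish Theorem 3, it remains to construct a pure mechanism with normalized error $(4+o(1))\varepsilon^{-2}p\log p$. We prove the scalar lemma, build a dictionary, and then check accuracy and privacy.

### D.1 Proof of Lemma 4

Let $\omega$ be the convolution of $\varphi$ with the density $e^{-|t|}/2$. Then $|\omega'|\le\omega$. Jensen's inequality gives $\omega(0)\ge\frac12e^{-\sqrt{2/\pi}}\ge\varphi(0)/2$, so $\omega(t)\ge\varphi(0)e^{-|t|}/2$.

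The density of $G+\zeta$ is $\rho=(1-\theta)\varphi+\theta\omega$. It satisfies

$$|\rho'(t)|\le(1-\theta)|t|\varphi(t)+\theta\omega(t).$$

Put $\lambda=4+\sqrt{2\log(1/\theta)}$. For $|t|\le\lambda$, the right side is at most $\lambda\rho(t)$. For $|t|>\lambda$,

$$\frac{|t|\varphi(t)}{\omega(t)}\le2|t|e^{|t|-t^2/2}\le e^{-|t|(|t|-4)/2}\le\theta.$$

In this case $|\rho'(t)|\le2\theta\omega(t)\le2\rho(t)$. □

### D.2 A multiscale dictionary

We use a chaining decomposition, a device also applied to private queries by Błasiok et al. (2019). Fix $\eta>0$ and $p\ge2$. In the Hilbert space $L^2(\nu\otimes N(0,I_p);\mathbb R^2)$, define

$$\phi_x(s,g)=\big(\cos(\sqrt s\,g\cdot x),\ \sin(\sqrt s\,g\cdot x)\big).$$

Then $\langle\phi_x,\phi_y\rangle=k(x,y)$. For a vector $b$ in this space, write $b(q)=\langle b,\phi_q\rangle$.

For $j\in\mathbb Z$, let $s_j^\pm=p^{(2j\pm1)\eta}$ and $\nu_j=\nu([s_j^-,s_j^+))$. Discard indices with $\nu_j=0$. Let $\phi_x^j$ be $\phi_x$ multiplied by the indicator of $s\in[s_j^-,s_j^+)$. Then

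$$0\le\phi_x^j(q)\le\nu_je^{-s_j^-\|x-q\|^2/2},\qquad\|\phi_x^j-\phi_y^j\|^2\le\nu_js_j^+\|x-y\|^2. \tag{21}$$

In band $j$, we have $|\log s|\ge|j|\eta\log p$. Cauchy–Schwarz gives

$$\sum_j\sqrt{\nu_j}\le1+\Big(\sum_{j\ne0}j^{-2}\Big)^{1/2}\frac{\sqrt{\mathbb E\log^2S}}{\eta\log p}=1+o(1). \tag{22}$$

For $l\ge0$, let $\mathcal G_{jl}=\Delta_{jl}\mathbb Z^p$, where $\Delta_{jl}=2^{-l}p^{-1/2-\eta}(s_j^+)^{-1/2}$. For $z\in\mathcal G_{jl}$ with $l\ge1$, obtain its parent $z'\in\mathcal G_{j,l-1}$ by rounding each coordinate down. Define

$$\varrho_{j0}=\sqrt{\nu_j},\qquad b_{j0z}=\phi_z^j/\varrho_{j0},$$

$$\varrho_{jl}=\sqrt{\nu_j}\,2^{-l}p^{-\eta},\qquad b_{jlz}=(\phi_z^j-\phi_{z'}^j)/\varrho_{jl}\quad(l\ge1).$$

Since $\|z-z'\|\le\sqrt p\,\Delta_{jl}$, Equation (21) shows that every dictionary vector has norm at most one. Let $z_{jl}(x)$ be $x$ rounded down to $\mathcal G_{jl}$. The grids are nested, so telescoping gives the absolutely convergent expansion

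$$\phi_x=\sum_{j,l}\varrho_{jl}\,b_{j,l,z_{jl}(x)}. \tag{23}$$

Comparing each coordinate sum with its maximum plus an integral gives

$$\sum_{z\in\mathcal G_{jl}}e^{-s_j^-\|z-q\|^2}\le\Bigg(1+\frac{\sqrt{\pi/s_j^-}}{\Delta_{jl}}\Bigg)^p\le Q_l:=\big(3\cdot2^lp^{1/2+2\eta}\big)^p.$$

Each parent has $2^p$ children, and $2^pQ_{l-1}=Q_l$. With (21), this yields

$$\sum_{z\in\mathcal G_{jl}}b_{jlz}(q)^2\le2\nu_j4^lp^{2\eta}Q_l\qquad\text{for all }j,l,q. \tag{24}$$

### D.3 The mechanism and its error

Set

$$\theta_l=(8^lp^{1+2\eta}Q_l)^{-1},\qquad\lambda_l=4+\sqrt{2\log(1/\theta_l)},\qquad\sigma=\frac2\varepsilon\sum_{j,l}\varrho_{jl}\lambda_l.$$

We have $\lambda_0^2\sim(1+4\eta)p\log p$ and $\lambda_l\le\lambda_0+O(\sqrt{lp})$. Levels $l\ge1$ carry the factor $2^{-l}p^{-\eta}$, so their total contribution to the sum is $o(\lambda_0)$. Equation (22) gives

$$\sigma^2\le(4+o(1))(1+4\eta)\,\varepsilon^{-2}p\log p.$$

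Let $G$ be a centered Gaussian process with covariance $k$. Independently, draw independent spikes $\zeta_{jlz}$ as in Lemma 4, with probability parameter $\theta_l$. For every $q\in\mathbb Q^p$, publish

$$\widehat f(q)=f_D(q)+\frac\sigma n\,\Xi(q),\qquad\Xi(q)=G(q)+\sum_{j,l,z}\zeta_{jlz}\,b_{jlz}(q).$$

The terms of the series are independent and centered, and $\mathbb E\zeta_{jlz}^2=2\theta_l$. By (24), their variances sum to at most $\sum_{j,l}4\nu_j2^{-l}/p=8/p$. In any fixed order, the series converges almost surely and in mean square. The answer is unbiased, with normalized error at most $\sigma^2(1+8/p)$.

The variance series converges uniformly on compact sets of queries, by (21) and (24). Hence $\Xi$ is continuous in mean square. For any other query, take the almost sure limit of the answers at rational points that approach it sufficiently fast. These points can be chosen measurably and without reference to the data. The extension is post-processing and has the same error bound.

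### D.4 Privacy

Fix a dictionary vector $b$ of level $l$. Since $\|b\|\le1$, the kernel $k(q,q')-b(q)b(q')$ is positive semidefinite. We may therefore write $G=G_0b+G'$, where $G_0\sim N(0,1)$ is independent of $G'$. It follows that

$$\Xi=(G_0+\zeta_b)\,b+\Xi',$$

where $\zeta_b$ is the spike attached to $b$ and $\Xi'$ is independent of $G_0+\zeta_b$. By Lemma 4, the laws of $\Xi+tb$ and $\Xi$ agree within a factor $e^{\lambda_l|t|}$ on every event. This remains true after adding the same deterministic function to both.

Apply this comparison successively to the terms of a finite partial sum $u$ of (23). By the definition of $\sigma$, the laws of $\Xi+u/\sigma$ and $\Xi$ agree within a factor $e^{\varepsilon/2}$. Because $\Xi$ contains the independent Gaussian process $G$, replacing $u$ by $\phi_x$ changes the law by at most $\|\phi_x-u\|/\sigma$ in total variation. This quantity tends to zero along the partial sums.

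Thus the laws of $\Xi+k(x,\cdot)/\sigma$ and $\Xi$ agree within a factor $e^{\varepsilon/2}$ for every $x\in\mathbb R^p$. Using this for the removed record and for the inserted record proves $(\varepsilon,0)$-DP. Letting $p\to\infty$ and then $\eta\to0$ completes the proof of Theorem 3. □
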